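# Matching Any Offline Planner in Reusable Resource Allocation: $K^\varepsilon$ Expected Regret on Smoothed Instances and Worst-Case Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform rents out reusable products over $K$ episodes and must learn the usage time distributions and the age-dependent rewards. Because optimal planning is intractable, learning guarantees are usually stated against a fixed fraction of the optimum. We study regret against the revenue that the platform's offline planner actually earns when it is given the true parameters.

In the worst case this benchmark is out of reach. For the standard greedy planner, no polynomial-time learner has regret $K^{1-\varepsilon}$ times a polynomial in the problem size, unless $\mathrm{NP}=\mathrm{RP}$. Now suppose that an arbitrary unknown instance is randomly perturbed at a known scale $\sigma$, capacities are fixed, and no rental is longer than an episode. For every black-box planner and every fixed $\varepsilon>0$, we give a polynomial-time learner whose regret, in expectation over the perturbation, is $K^{\varepsilon}$ times a polynomial in the problem size and $1/\sigma$. Quasi-polynomial time gives regret polylogarithmic in $K$. The planner needs no approximation guarantee and no continuity.

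The underlying theorem covers every episodic problem driven by observed Bernoulli trials whose prior is known, up to a factor of two, to be a given product distribution with bounded marginal densities. Its proof shows that a planner which is hard to learn can be improved by simulation, and that the improvement eventually pays for the learning.

**Keywords:** reusable resources, episodic reinforcement learning, posterior sampling, smoothed analysis

## 1 Introduction

Hospital beds, servers and advertising slots are occupied for a random time and then become available again. The dynamic programs for allocating them are far too large to solve, so a platform relies on a *planner*: a greedy rule, a rounded linear program, or any other routine that turns model parameters into a policy. When the parameters are unknown, the platform wants to know how much revenue it loses by having to learn them.

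Wang, Zhao, Liu and Song [2024] raise this question for nonparametric usage times and rewards that change during a rental. Their experiments measure regret against the offline greedy policy, while their $\tilde O(\sqrt T)$ theorem is stated against one half of the optimum. These benchmarks are far apart. In their synthetic experiment the greedy policy earns more than 97% of an upper bound on the optimum. A learner could therefore give up almost half of the greedy revenue forever and still have no $1/2$-regret. They also suggest that learning from a full-information oracle should be possible well beyond their model.

We take the planner's own revenue as the benchmark, which raises two difficulties. First, a planner may be discontinuous. It can react to features of the true instance that no reasonable amount of data reveals. Second, regret below $\sqrt K$ normally rests on optimality. The optimal value is an upper envelope of smooth functions, so near-ties between very different policies are rare. The value of a heuristic has no such structure.

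**Main contributions:**

1. We prove a general reduction (Theorem 5.1). Consider an episodic problem driven by observed trials of $d$ unknown Bernoulli parameters. Suppose that the prior is known, up to a factor of two, to be a given product distribution with bounded marginal densities. For every planner and every integer $k\ge0$, the Bayesian regret against the planner can be made $\tilde O(K^{1/2^{k+1}})$, in time polynomial of degree $O(k+1)$. To our knowledge, the best earlier rate against an arbitrary planner is $\tilde O(\sqrt K)$, by posterior sampling.

2. For reusable resources we remove the need to know the prior (Theorem 5.2). The same rates hold in expectation when an unknown instance is perturbed at a known scale $\sigma$, with polynomial dependence on $1/\sigma$.

3. We show that some such relaxation is necessary (Theorem 6.1). Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has regret $\mathrm{poly}\cdot K^{1-\varepsilon}$ against the greedy policy of Wang et al. on all instances.

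The main tool is an inequality (Proposition 5.1). Up to polynomial factors, the regret of a sampling learner against a planner is at most the square root of the total revenue that one round of simulation-based improvement would add to that planner. Large regret therefore certifies a much larger gain. Repeating the argument squares the gain each time, which cannot continue for long.

Section 2 reviews related work and Section 3 gives the model. Section 4 describes the algorithm and Section 5 states its guarantees. Section 6 gives the hardness result and Section 7 concludes. Proofs are in the appendices.

## 2 Literature Review

### 2.1 Reusable Resource Allocation

With known parameters, Rusmevichientong et al. [2020] obtain half of the optimal revenue from a linear value function approximation, and Baek and Ma [2022] treat networks. Jia et al. [2022] learn to price reusable resources in a queueing model. Wang et al. [2024] adapt the policy of Rusmevichientong et al. to age-dependent rewards and estimate usage times through hazard rates. We use their model and their hazard rate representation. The scheduling problem inside our hardness proof resembles the one that Bishop et al. [2020] prove hard for blocking bandits. Our use of it differs, because the benchmark we prove hard to learn is itself computable in polynomial time.

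### 2.2 Learning with an Offline Planner

Agarwal et al. [2023] turn an $\alpha$-approximation algorithm for a monotone stochastic problem into a learner with $\tilde O(\sqrt K)$ $\alpha$-regret. Hu and Ghuge [2026] and Zhuo and Nagarajan [2026] improve the dependence on dimension, and Harada et al. [2026] go beyond monotone problems. These results hold on every instance, but they compete with $\alpha$ times the optimum. Lin et al. [2015] and Kong et al. [2021] compete with a greedy algorithm in combinatorial bandits, with bounds that depend on the gaps between its choices.

The closest work is on posterior sampling [Russo and Van Roy, 2014, Osband and Van Roy, 2014]. Jung and Tewari [2019] observe that its analysis allows an arbitrary map from parameters to policies as the benchmark. They obtain $\tilde O(\sqrt K)$ Bayesian regret for restless bandits with a known prior. Against the exact optimum, polylogarithmic Bayesian regret is known for bandits [Lai, 1987, Atsidakou et al., 2023], and Lai's lower bound shows that a power of $\log K$ is needed.

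We borrow three further ideas. Smoothed analysis is due to Spielman and Teng [2004]. Controlling near-ties by varying one parameter at a time follows Beier and Vöcking [2006]. Bounding regret in terms of itself is the self-bounding technique used by Zimmert and Seldin [2021].

## 3 Model Formulation

### 3.1 Problem Description

There are $N$ products with fixed capacities, and $M$ prices $p_j\in[0,1]$. Each of the $K\ge2$ episodes has $H$ periods and starts with all units free. The number $K$ is known.

In each period the platform may offer a free unit of one product $i$ at one price $p_j$. A usage time $Y\in\{0,\dots,D\}$ is then drawn with probabilities $f_{i,j,l}$, where $D\le H$. The value $Y=0$ means that the customer declines. Otherwise the platform receives $p_j$, and a unit rented in period $h$ is free again in period $h+Y$. In its $l$-th period of use, if that period lies within the episode, the unit yields a reward in $[0,1]$ with mean $r_{i,l}$. All draws are independent. The platform observes acceptances, returns and individual rewards, but does not know $(f,r)$. A policy chooses offers from the history of offers, acceptances and returns in the episode.

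**Definition 3.1.** For $\sigma\in(0,1]$, a random instance $(f,r)$ is *$\sigma$-smoothed* if it has a density, with respect to the uniform distribution on all valid $(f,r)$, whose logarithm is $(1/\sigma)$-Lipschitz in the $\ell_1$ norm.

For example, an adversary may choose any $(f^0,r^0)$, and nature then draws from the density proportional to $\exp(-\|(f,r)-(f^0,r^0)\|_1/\sigma)$. A Gaussian perturbation of variance $\sigma$, restricted to valid instances, also qualifies. The learner knows $\sigma$ and nothing else about the density.

### 3.2 Coin Formulation

We work in a more general model. There are $d$ coins with unknown biases $\theta^*\in[0,1]^d$. A *policy* $\pi$ is a randomized procedure that adaptively makes at most $L$ flips. It ends with a payoff in $[0,1]$, determined by the outcomes and by its own randomness. Its mean payoff under biases $\theta$ is $V(\pi,\theta)$. In episode $t$ the learner runs a policy $\pi_t$ and sees the flips that it makes.

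To embed Section 3.1, take one coin for each hazard rate
$$q_{i,j,l}=P(Y=l\mid Y\ge l),\qquad l=0,\dots,D-1,$$
and one for each $r_{i,l}$. An observed reward $x$ is recorded as a Bernoulli$(x)$ bit, which leaves expected revenue unchanged. The payoff is the revenue divided by $H(D+1)$. Thus $d=ND(M+1)$ and $L=2HD$.

A *planner* $A$ is any measurable, possibly randomized, map from bias vectors to policies. Its full-information value is $F_A(\theta)=E\,V(A(\theta),\theta)$. The regret against $A$ is
$$\mathrm{Reg}(A)=E\Big[K F_A(\theta^*)-\sum_{t=1}^K V(\pi_t,\theta^*)\Big]. \tag{1}$$
When $\theta^*$ is random, the expectation includes it.

In our upper bounds, each of the following counts as one step: a call to $A$, a simulated episode, an arithmetic operation, and a draw from a one-dimensional posterior distribution.

## 4 Methodology

### 4.1 Full Information Setting

We need two properties of the value of a fixed policy. Let $a_c(\pi,\theta)$ be the probability that $\pi$ flips coin $c$ at least once. Write $(\theta_{-c},z)$ for $\theta$ with coordinate $c$ replaced by $z$, and $\mathrm{kl}$ for the Bernoulli relative entropy.

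**Proposition 4.1.** *The probability $a_c=a_c(\pi,\theta)$ does not depend on $\theta_c$. The function $v(z)=V(\pi,(\theta_{-c},z))$ satisfies $|v'|\le La_c$ and $|v''|\le 2L^2a_c$.*

**Proposition 4.2.** *For $\theta,\theta'\in(0,1)^d$,*
$$\big|V(\pi,\theta')-V(\pi,\theta)-\nabla V(\pi,\theta)^\top(\theta'-\theta)\big|\le L\sum_{c}a_c(\pi,\theta)\,\mathrm{kl}(\theta_c,\theta'_c).$$

Both say that a policy is sensitive to a coin only to the extent that it collects data on that coin.

### 4.2 Online Case

#### 4.2.1 Preliminaries

**Assumption 4.1.** The learner knows a product distribution $\nu=\prod_c\nu_c$ on $[0,1]^d$ whose marginal densities are at most $\phi$. The vector $\theta^*$ is drawn from an unknown distribution $\mu$ with $\sup(d\mu/d\nu)\le2\inf(d\mu/d\nu)$.

For smoothed instances, a short warm start will produce such a $\nu$. Set
$$\ell=\log(6d\phi LK^2),\qquad b=\lceil\log_2K\rceil,\qquad J_0=\lceil3\log K\rceil,$$
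$$J=2dK(b+1)(KL+1),\qquad \Gamma=c_0\,d^2L^2\phi\,\ell^4,$$
where $c_0\ge3$ is an absolute constant fixed in Appendix B.1.

#### 4.2.2 Estimation

Let $\nu^t$ and $\mu^t$ be the posteriors before episode $t$ under the priors $\nu$ and $\mu$. Both multiply the prior by the same product likelihood. Hence $\nu^t$ is a product distribution that the learner can sample, and
$$\tfrac12\le d\mu^t/d\nu^t\le2\qquad\text{for all }t. \tag{2}$$

For a finite list $\mathcal P$ of policies, $\mathrm{Best}(\mathcal P,\theta)$ simulates each policy $\lceil2K^2\log(2|\mathcal P|)\rceil$ times under $\theta$ and returns one with the highest average payoff. By Hoeffding's maximal inequality, the expected value at $\theta$ of its output is within $1/K$ of $\max_{\pi\in\mathcal P}V(\pi,\theta)$.

#### 4.2.3 Main Algorithm

The base learner mixes posterior sampling with a selection step, which compensates for the difference between $\nu$ and $\mu$.

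> **Algorithm 1: Base learner $\mathcal B(A)$.** For $t=1,\dots,K$:
> 1. Draw $\theta^0,\dots,\theta^{J_0}$ independently from $\nu^t$, and set $\pi^j=A(\theta^j)$ for $j\ge1$.
> 2. Set $\pi^{\rm best}=\mathrm{Best}(\{\pi^1,\dots,\pi^{J_0}\},\theta^0)$.
> 3. Play $\pi^1$ or $\pi^{\rm best}$, each with probability $1/2$, and record the flips.

Next we use this learner to improve the planner. Given $\theta$, the improved planner collects the policies that the learner would try if one coordinate of $\theta$ were redrawn.

> **Algorithm 2: Improved planner $A^+$, on input $\theta$.**
> 1. For each coin $c$, simulate $J$ independent complete runs of $\mathcal B(A)$. Each run uses the instance $(\theta_{-c},z)$ with a fresh $z\sim\nu_c$. Let $\mathcal P_c$ be the list of all policies played in these runs.
> 2. Draw $\pi^\circ=A(\theta)$, and let $\mathcal P=\{\pi^\circ\}\cup\mathcal P_1\cup\dots\cup\mathcal P_d$.
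> 3. Return $\mathrm{Best}(\mathcal P,\theta)$.

Define the *slack* of $A$ as
$$y(A)=K\,E_{\theta\sim\nu}\Big[\max_{\pi\in\mathcal P}V(\pi,\theta)-V(\pi^\circ,\theta)\Big]\in[0,K].$$

**Proposition 4.3.** *Under Assumption 4.1, $K\,E_\mu[F_{A^+}-F_A]\ge y(A)/2-1$.*

> **Algorithm 3: Main algorithm with depth $k$.**
> 1. Define $A_0=A$ and $A_{j+1}=A_j^+$. For every integer $j$, let $\tau_j=\Gamma K^{2^{j-k}}$.
> 2. By simulation, compute $\hat y_0,\dots,\hat y_{k-1}$ such that, with probability at least $1-1/K$, we have $|\hat y_j-y(A_j)|\le1$ for all $j<k$.
> 3. Let $j$ be the first index with $\hat y_j\le\tau_j$, or $j=k$ if there is none.
> 4. Run $\mathcal B(A_j)$ on the real system.

Only the last step uses real episodes.

## 5 Regret Analysis

**Theorem 5.1.** *Under Assumption 4.1, for every planner $A$ and every integer $k\ge0$, Algorithm 3 takes $(dLK)^{O(k+1)}$ steps and satisfies*
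$$\mathrm{Reg}(A)\le\Gamma\,K^{1/2^{k+1}}+k.$$
*In particular, for fixed $\varepsilon>0$, polynomially many steps give regret $O(d^2L^2\phi\,\ell^4K^\varepsilon)$. Taking $k=\lceil\log_2\log_2K\rceil$ gives regret $O(d^2L^2\phi\,\ell^4)$.*

**Theorem 5.2.** *Consider the model of Section 3.1, with $d=ND(M+1)$ and $L=2HD$. For every planner $A$, every $\sigma\in(0,1]$ and every integer $k\ge0$, there is a learner that takes $(dLK)^{O(k+1)}$ steps and, on every $\sigma$-smoothed instance, satisfies*
$$\mathrm{Reg}(A)\le\tilde O\big(d^4L^2\sigma^{-2}K^{1/2^{k+1}}+d^3\sigma^{-3}\big)+k.$$
*Here $\tilde O$ hides a fixed power of $\log(dLK/\sigma)$. Regret in units of revenue is $H(D+1)$ times as large.*

Both theorems rest on the following inequality.

**Proposition 5.1.** *Under Assumption 4.1, for every planner $A$, the learner $\mathcal B(A)$ satisfies*
$$\mathrm{Reg}(A)\le\tfrac18\sqrt{\Gamma\,(\Gamma+y(A))}.$$

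**Proof sketch of Theorem 5.1.** The base learner loses only when two policies that it might play have different slopes in an uncertain coordinate. Fix coordinate $c$ and consider the line through $\theta^*$ in that direction. Under $\nu$, the real run is exchangeable with the simulations in Algorithm 2. So, with high probability, the policies it plays lie below the envelope of $\mathcal P_c$ on the whole line.

This envelope is nearly convex and is built without looking at $\theta^*_c$. It is therefore unlikely to bend sharply near $\theta^*_c$. Two policies below it can then have very different slopes only if one of them lies far below it at $\theta^*$. Summed over episodes, these distances are controlled by the regret plus the slack. This gives Proposition 5.1.

If the slack of $A$ is small, we are done. Otherwise $A^+$ earns noticeably more than $A$. That gain pays for learning $A^+$ unless the slack of $A^+$ is about the square of the gain. Slack never exceeds $K$, so this can happen at most $k$ times.

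## 6 Worst-Case Hardness

We recall the greedy planner of Wang et al. [2024] in the case of unit capacities, a single price equal to zero, and no rejections. Renting product $i$ in period $h$ earns, in expectation,
$$R_i(h)=\sum_{l=1}^{H-h+1}r_{i,l}\,P(Y_i\ge l).$$
Unrolling their equations (10)–(12) gives the following backward pass. Put $w_i^h=0$ for $h>H$. For $h=H,\dots,1$, compute the scores
$$s_i(h)=R_i(h)+E\,w_i^{h+Y_i}-w_i^{h+1}. \tag{3}$$
Select one maximizer $i$ and set $w_i^h=w_i^{h+1}+\max\{s_i(h),0\}$. For every other product, set $w_i^h=w_i^{h+1}$. In period $h$, the greedy policy offers a free product with the largest positive score, if there is one.

**Theorem 6.1.** *Fix $\varepsilon>0$. Suppose that a randomized learner runs in time polynomial in $N,H,K$ and has regret at most $\mathrm{poly}(N,H)K^{1-\varepsilon}$ against the greedy planner on every instance. Then $\mathrm{NP}=\mathrm{RP}$.*

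*This holds for every tie-breaking rule, and already for unit capacities, a single zero price, Bernoulli rewards, $D=H$ and known usage time distributions. It also holds with $\sum_iw_i^1$ as the per-episode benchmark.*

The regret analysis of Wang et al., in their (44)–(45), proceeds by bounding the regret of a polynomial-time algorithm against $\sum_iw_i^1$. By Theorem 6.1, that intermediate bound cannot hold on all instances unless $\mathrm{NP}=\mathrm{RP}$. The theorem does not rule out their stated conclusion about $1/2$-regret.

## 7 Conclusions

Against the greedy planner's actual revenue, polynomial-time regret is nearly linear in the worst case unless $\mathrm{NP}=\mathrm{RP}$. On smoothed instances, expected regret can be brought below any fixed power of $K$, and this holds for every planner.

**Discussions:**

1. Our upper bounds are expectations over the instance. Gains over the planner on some draws may offset losses on others.
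2. The running time is a polynomial of high degree. The results describe what is efficiently learnable in principle.
3. Theorem 5.2 uses the rental model only for its warm start. Theorem 5.1 applies to any problem in which the learner observes the trials that determine its payoff.

**Future Directions:** We do not know whether polylogarithmic regret against every planner is possible in polynomial time. It is also open whether the same rates hold with high probability over the perturbation, or when capacities change adversarially between episodes.

## Appendix A Proofs for Section 4

### A.1 Proof of Proposition 4.1

Draw $L$ outcomes $X_1,\dots,X_L$ of coin $c$ in advance. The event that $c$ is ever flipped is independent of these outcomes. So $a_c$ does not depend on $\theta_c$, and
$$v(z)=\text{const}+a_c\,E_z\psi(X_1,\dots,X_L)$$
for a function $\psi$ with values in $[0,1]$. The first derivative of $E_z\psi$ is a sum of $L$ expected first differences of $\psi$, each at most 1 in absolute value. The second derivative is a sum of $L(L-1)$ expected mixed second differences, each at most 2 in absolute value. ∎

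### A.2 Proof of Proposition 4.2

Take expectations under $\theta$. Let $R$ be the payoff, and let $S_c$ and $T_c$ be the numbers of heads and tails of coin $c$. Define
$$Z=\prod_c\Big(\frac{\theta'_c}{\theta_c}\Big)^{S_c}\Big(\frac{1-\theta'_c}{1-\theta_c}\Big)^{T_c},\qquad X=\sum_c\Big(\frac{S_c}{\theta_c}-\frac{T_c}{1-\theta_c}\Big)(\theta'_c-\theta_c).$$
Then $V(\pi,\theta')=E[RZ]$ and $\nabla V(\pi,\theta)^\top(\theta'-\theta)=E[RX]$. Write
$$Z-1-X=(Z-1-\log Z)-(X-\log Z).$$
Both brackets are nonnegative because $\log u\le u-1$. We have $EZ=1$, and $EX=0$ by Wald's identity. So both brackets have mean
$$E[-\log Z]=\sum_cE[S_c+T_c]\,\mathrm{kl}(\theta_c,\theta'_c).$$
Since $R\in[0,1]$, this mean bounds $|E[R(Z-1-X)]|$. Finally, $E[S_c+T_c]\le La_c$. ∎

### A.3 Proof of Proposition 4.3

For every $\theta$, the guarantee of $\mathrm{Best}$ gives
$$F_{A^+}(\theta)-F_A(\theta)\ge E\big[\max_{\pi\in\mathcal P}V(\pi,\theta)-V(\pi^\circ,\theta)\big]-1/K.$$
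The quantity in brackets is nonnegative, and $d\mu/d\nu\ge1/2$. Integrate over $\mu$. ∎

## Appendix B Proofs for Section 5

### B.1 Proof of Proposition 5.1

Write $y=y(A)$ and $\mathrm{Reg}=\mathrm{Reg}(A)$. For the analysis only, generate the lists $\mathcal P_c$ and $\mathcal P$ of Algorithm 2 on input $\theta^*$, independently of the real run given $\theta^*$. For any policy $\pi$, define
$$\gamma(\pi)=\max_{\pi'\in\mathcal P}V(\pi',\theta^*)+\frac1K-V(\pi,\theta^*)\ \ge-1.$$
Since $d\mu/d\nu\le2$,
$$\sum_tE\,\gamma(\pi_t)\le\mathrm{Reg}+2y+1. \tag{4}$$

**Step 1: Confidence sets.** Let $m_{t,c}$ be the number of flips of coin $c$ before episode $t$, and let $\hat\theta_{t,c}$ be their mean. Let $\mathcal C_t$ be the set of $\theta\in[e^{-\ell},1-e^{-\ell}]^d$ such that $m_{t,c}\,\mathrm{kl}(\hat\theta_{t,c},\theta_c)\le\ell$ whenever $m_{t,c}\ge1$. Lemma D.1(a), a union bound over coins and sample sizes, and the density bound give
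$$P(\theta^*\notin\mathcal C_t)\le(2dKL+4d\phi)e^{-\ell}\le1/K. \tag{5}$$

Let $n_{t,c}$ be the largest power of two not exceeding $m_{t,c}+1$. Put $\beta=8\ell(\ell+2)$ and $\rho(n)=\sqrt{\beta/n}$. Take $\theta,\theta'\in\mathcal C_t$. By Lemma D.1(b) and the triangle inequality for the Hellinger distance,
$$\mathrm{hel}^2(\theta_c,\theta'_c)\le\min\{2,\,4\ell/m_{t,c}\}\le8\ell/n_{t,c}.$$
The likelihood ratios are at most $e^\ell$. Lemma D.1(b) and Pinsker's inequality therefore give
$$\mathrm{kl}(\theta_c,\theta'_c)\le\rho(n_{t,c})^2,\qquad|\theta_c-\theta'_c|\le\rho(n_{t,c}). \tag{6}$$

**Step 2: Played policies lie below the simulated envelopes.** Write $a_c(\pi)=a_c(\pi,\theta^*)$ and $v_{\pi,c}(z)=V(\pi,(\theta^*_{-c},z))$. Neither depends on $\theta^*_c$.

Let $\mathcal W=\{1,\frac12,\dots,2^{-b}\}$, and let $W_c(\pi)$ be the smallest $W\in\mathcal W$ with $a_c(\pi)\le W$. Then $W_c(\pi)\le2a_c(\pi)+1/K$. Define
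$$G_{c,W}(z)=\max\{v_{\pi,c}(z):\pi\in\mathcal P_c,\ a_c(\pi)\le W\},$$
where an empty maximum is $-\infty$. Call $\pi$ *dominated* if $v_{\pi,c}\le G_{c,W_c(\pi)}+1/K$ on $[0,1]$ for every $c$. A dominated policy has $\gamma(\pi)\ge0$. We claim that
$$P(\text{some }\pi_t\text{ is not dominated})\le1/K. \tag{7}$$

First suppose that $\theta^*\sim\nu$, and fix $c$. Given $\theta^*_{-c}$, the real run and the $J$ runs defining $\mathcal P_c$ are independent and identically distributed. Fix $W$ and $z$. Score each run by the largest $v_{\pi,c}(z)$ among its played policies with $a_c(\pi)\le W$. The real run strictly beats all the others with probability at most $1/(J+1)$. Under $\mu$ this probability at most doubles.

Take a union bound over $c$, over $W$, and over the $KL+1$ multiples of $1/(KL)$ in $[0,1]$. By the choice of $J$, the total is at most $1/K$. Outside this event, every played policy satisfies $v_{\pi,c}\le G_{c,W_c(\pi)}$ on the grid. Both sides are $L$-Lipschitz, and every point is within $1/(2KL)$ of the grid. This proves (7).

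**Step 3: Slopes of dominated policies.** Fix $c$, $W$ and $s>0$. If $G_{c,W}=-\infty$, put $\Omega_{c,W,s}=0$. Otherwise let $\hat G(z)=G_{c,W}(z)+L^2Wz^2$. By Proposition 4.1, $\hat G$ is convex and its slopes lie in an interval of length $4L^2W$. Define
$$\Omega_{c,W,s}(x)=\begin{cases}\big(\hat G(x+s)-2\hat G(x)+\hat G(x-s)\big)/s,&s\le x\le1-s,\\2LW,&\text{otherwise.}\end{cases}$$
This function is nonnegative.

For $s\le1/2$, put $g(x)=(\hat G(x+s)-\hat G(x))/s$. The first case integrates to
$$\int_{1-2s}^{1-s}g-\int_0^sg\le4L^2Ws.$$
For every $s$, the second case integrates to at most $4LWs$. The function $\Omega_{c,W,s}$ is constructed without using $\theta^*_c$. Comparing $\mu$ with the product distribution $\nu$ gives
$$E\,\Omega_{c,W,s}(\theta^*_c)\le16\,\phi L^2Ws. \tag{8}$$

Now let $\pi$ and $\pi'$ be dominated. Put $W=\max\{W_c(\pi),W_c(\pi')\}$ and $x=\theta^*_c$. We claim that
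$$|v'_{\pi,c}(x)-v'_{\pi',c}(x)|\le\Omega_{c,W,s}(x)+\frac{\gamma(\pi)+\gamma(\pi')}{s}. \tag{9}$$
If $x\notin[s,1-s]$, this follows from Proposition 4.1. Otherwise, $\hat v(z)=v_{\pi,c}(z)+L^2Wz^2$ is convex. It is at most $\hat G+1/K$, because $G_{c,W}$ increases with $W$. Also $\hat G(x)+1/K-\hat v(x)\le\gamma(\pi)$. Comparing $\hat v'(x)$ with the two chords of $\hat v$ gives
$$\frac{\hat G(x)-\hat G(x-s)-\gamma(\pi)}s\le\hat v'(x)\le\frac{\hat G(x+s)-\hat G(x)+\gamma(\pi)}s.$$
The same holds for $\pi'$, and subtracting proves (9).

Fix $\lambda\ge1$ and abbreviate $\rho_c=\rho(n_{t,c})$. For dominated $\pi$, define
$$e_t(\pi)=\sum_c\Big[\rho_c\,\Omega_{c,W_c(\pi),\lambda\rho_c}(\theta^*_c)+La_c(\pi)\rho_c^2\Big]+\frac d\lambda\gamma(\pi).$$
For all other $\pi$, put $e_t(\pi)=2$. In both cases $e_t(\pi)\ge0$. Let
$$\Xi(\pi,\pi';\theta)=[V(\pi,\theta)-V(\pi',\theta)]-[V(\pi,\theta^*)-V(\pi',\theta^*)].$$
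Always $|\Xi|\le2$. Apply Proposition 4.2 at $\theta^*$ to both policies, and then use (6) and (9) with $s=\lambda\rho_c$. This gives
$$|\Xi(\pi,\pi';\theta)|\le e_t(\pi)+e_t(\pi')\qquad\text{whenever }\theta,\theta^*\in\mathcal C_t. \tag{10}$$

**Step 4: Regret in one episode.** Condition on the history before episode $t$. The learner's draws in this episode are independent of $\theta^*$ and of the lists $\mathcal P_c,\mathcal P$. Let $Q$ be the conditional law of $\pi_t$. The laws of $\pi^1$ and $\pi^{\rm best}$ are each at most $2Q$.

Draw $\tilde\theta\sim\mu^t$ independently, and put $\tilde\pi=A(\tilde\theta)$. By (2), the law of $\tilde\pi$ is at most $4Q$. Since $\tilde\theta$ and $\theta^*$ have the same conditional law,
$$E\,F_A(\theta^*)=E\,V(\tilde\pi,\tilde\theta),\qquad E\,V(\pi_t,\tilde\theta)=E\,V(\pi_t,\theta^*).$$
For the same reason, (5) also holds for $\tilde\theta$. Averaging over the history and using (10),
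$$E\,F_A(\theta^*)-E\,V(\tilde\pi,\theta^*)=E\,\Xi(\tilde\pi,\pi_t;\tilde\theta)\le5E\,e_t(\pi_t)+O(1/K). \tag{11}$$

We next compare $\tilde\pi$ with $\pi_t$. By (2), $\mu^t=\frac12\nu^t+\frac12\kappa$ for a distribution $\kappa$ with $d\kappa/d\nu^t\le3$. In the analysis, mark each $\theta^j$, $j\ge1$, independently with probability $\frac13(d\kappa/d\nu^t)(\theta^j)$. Let $\mathcal M$ be the event that some index is marked, and let $\iota$ be the first marked index. Then $P(\mathcal M^c)=(2/3)^{J_0}\le1/K$.

Given $\mathcal M$, we have $\theta^\iota\sim\kappa$, so the law of $\pi^\iota$ is at most $6Q$. The law of $\tilde\pi$ is the equal mixture of this law and the law of $\pi^1$. Therefore
$$E\,V(\tilde\pi,\theta^*)-E\,V(\pi_t,\theta^*)\le\tfrac12E\big[\big(V(\pi^\iota,\theta^*)-V(\pi^{\rm best},\theta^*)\big)1_{\mathcal M}\big]+1/K.$$
The difference inside the expectation is at most
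$$\Big[\max_jV(\pi^j,\theta^0)-V(\pi^{\rm best},\theta^0)\Big]+|\Xi(\pi^\iota,\pi^{\rm best};\theta^0)|.$$
The bracket is nonnegative and has mean at most $1/K$. By (2) and (5), $P(\theta^0\notin\mathcal C_t)\le2/K$. So (10) gives
$$E\,V(\tilde\pi,\theta^*)-E\,V(\pi_t,\theta^*)\le\tfrac12(6+2)E\,e_t(\pi_t)+O(1/K).$$
Adding (11) and summing over episodes,
$$\mathrm{Reg}\le9\sum_tE\,e_t(\pi_t)+O(1). \tag{12}$$

**Step 5: Summing the errors.** Fix $c$ and a power of two $n$. At most $n$ episodes both start with $n_{t,c}=n$ and flip coin $c$. Conditional on $\theta^*$ and the lists, it follows that
$$E\sum_t1\{n_{t,c}=n\}\,a_c(\pi_t)\le n. \tag{13}$$
Since $W_c(\pi)\le2a_c(\pi)+1/K$, the conditional expected number of episodes with $n_{t,c}=n$ and $W_c(\pi_t)=W$ is at most $3n/W$. By (8), these episodes contribute at most
$$\frac{3n}W\,\rho(n)\cdot16\phi L^2W\lambda\rho(n)=48\,\phi L^2\lambda\beta$$
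to the $\Omega$ terms. There are $d$ coins, $O(\ell)$ values of $n$ and $O(\ell)$ values of $W$. Hence the $\Omega$ terms total $O(dL^2\phi\ell^4\lambda)$.

By (13), the terms $La_c\rho_c^2$ total $O(dL\ell^3)$. By (7), undominated policies contribute at most 2. By (4), (7) and $\gamma\ge-1$, the expected sum of $\gamma(\pi_t)$ over dominated policies is at most $\mathrm{Reg}+2y+2$. Substituting in (12), for an absolute constant $c_1$,
$$\mathrm{Reg}\le c_1dL^2\phi\ell^4\lambda+\frac{9d}\lambda(\mathrm{Reg}+2y+2).$$

We may assume $\mathrm{Reg}>0$. Put $\Gamma_0=d^2L^2\phi\ell^4\ge1$ and $\lambda=18d\sqrt{1+y/\Gamma_0}$. Then $9d/\lambda\le1/2$, and rearranging gives
$$\mathrm{Reg}\le2(18c_1+1)\sqrt{\Gamma_0(\Gamma_0+y)}.$$
The proposition follows with $c_0=256(18c_1+1)^2$. ∎

### B.2 Proof of Theorem 5.1

The estimates $\hat y_j$ are independent of $\theta^*$. The event that one is inaccurate contributes at most 1 to the regret. Suppose all are accurate, and let $j$ be the selected index.

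We have $y(A_j)\le\tau_j+1$. For $j=k$ this holds because $y(A_k)\le K\le\tau_k$. Also $\sqrt{\Gamma\tau_j}=\tau_{j-1}$. Proposition 5.1 therefore bounds the regret of $\mathcal B(A_j)$ against $A_j$ by
$$\tfrac18\sqrt{3\Gamma\tau_j}\le\tau_{j-1}/4.$$

If $j=0$, the regret against $A$ is at most $\tau_{-1}/4$. If $j\ge1$, index $j-1$ was rejected, so $y(A_{j-1})\ge\tau_{j-1}-1$. Summing Proposition 4.3 over the first $j$ improvements gives
$$K\,E_\mu[F_{A_j}-F_A]\ge(\tau_{j-1}-1)/2-j.$$
The regret against $A$ is then at most $\tau_{j-1}/4-(\tau_{j-1}-1)/2+j\le k+1$. Altogether,
$$\mathrm{Reg}(A)\le\tau_{-1}/4+k+2\le\Gamma K^{1/2^{k+1}}+k.$$

One call to $A_{j+1}$ makes $1+dJKJ_0$ calls to $A_j$ and takes polynomially many other steps. To estimate $y(A_j)$, average over $O(K^2\log((k+2)K))$ independent draws of $\theta$ and $\mathcal P$, evaluating each listed policy to within $1/(4K)$ by simulation. Hoeffding's inequality gives the required accuracy with polynomially many simulations. The total is $(dLK)^{O(k+1)}$ steps. ∎

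### B.3 Proof of Theorem 5.2

**Hazard coordinates.** Under the uniform distribution on valid instances, the coins are independent. Each reward mean is uniform, and $q_{i,j,l}\sim\mathrm{Beta}(1,D-l)$ by the stick-breaking representation of the Dirichlet distribution. So coin $c$ has law $\mathrm{Beta}(1,b_c)$ for an integer $1\le b_c\le D$.

Changing one hazard rate by $\delta$ changes $f$ by at most $2\delta$ in $\ell_1$. Hence the log-density of a $\sigma$-smoothed instance, relative to this product law, is $(2/\sigma)$-Lipschitz in $\theta$.

**Warm start.** Let $\delta=\sigma/(6d)$ and $m=\lceil8\delta^{-2}\log(2dK)\rceil$. For each $(i,j)$ in turn, run episodes that offer $(i,j)$ in period 1 and nothing afterwards, until $m$ rentals have lasted $D$ periods. Since $D\le H$, every coin is then observed at least $m$ times. Let $T_0$ be the number of episodes this requires.

Let $S_c$ be the number of heads among the first $m$ flips of coin $c$. Put $I_c=[S_c/m-\delta,S_c/m+\delta]\cap[0,1]$, and let $\nu_c$ be $\mathrm{Beta}(1+S_c,b_c+m-S_c)$ conditioned on $I_c$. After the warm start, run Algorithm 3 with this $\nu$ and horizon $K$, stopping when the real episodes run out.

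Consider a hypothetical learner that receives the $S_c$ for free and plays all $K$ episodes of Algorithm 3. Payoffs lie in $[0,1]$, so our regret exceeds its regret by at most $E\min\{K,T_0\}$.

**The hypothetical learner.** By Hoeffding's inequality, $\theta^*\in\prod_cI_c$ except with probability $1/K$. This exception costs at most 1. Condition on the $S_c$ and on $\theta^*\in\prod_cI_c$. The log-density of $\theta^*$ relative to $\nu$ then varies by at most $(2/\sigma)\cdot2d\delta=2/3<\log2$.

The unconditioned Beta distribution has density at most $m+D$ and variance at most $1/(4m)$. Its mean is within $D/m\le\delta/2$ of $S_c/m$. By Chebyshev's inequality it gives $I_c$ mass at least $1/2$. So Assumption 4.1 holds with $\phi=2(m+D)=\tilde O(d^2\sigma^{-2})$. Theorem 5.1 bounds the regret by
$$\tilde O\big(d^4L^2\sigma^{-2}K^{1/2^{k+1}}\big)+k.$$

**Length of the warm start.** Fix $(i,j)$ and put $u=f_{i,j,D}$. Condition on the normalized vector $(f_{i,j,l}/(1-u))_{l<D}$ and on all other parameters. The density of $u$ is then proportional to $(1-u)^{D-1}e^{\chi(u)}$, where $\chi$ is $(2/\sigma)$-Lipschitz.

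On $[0,\sigma/(2D)]$ this density varies by a factor of at most $2e$, so it is at most $4eD/\sigma$ there. Consequently $P(u\le x)\le11Dx/\sigma$ for every $x>0$. Given the instance, the pair $(i,j)$ needs $m/u$ episodes on average. By Jensen's inequality,
$$E\min\{K,T_0\}\le NM\int_0^K\min\Big\{1,\frac{11Dm}{\sigma x}\Big\}dx=\tilde O(d^3\sigma^{-3}).$$
Adding the two bounds proves the theorem. ∎

## Appendix C Proof of Theorem 6.1

We work in units of revenue, which changes regret only by a polynomial factor.

**The greedy policy earns at least $\sum_iw_i^1$.** This is Proposition 4.3 of Wang et al., following Rusmevichientong et al. We include the short argument for our case.

Before period $h$, let $T_i$ be the period in which the latest rental of $i$ frees its unit, with $T_i=1$ if there has been no rental. Let $\Psi_h$ be the sum of $R_i(h')$ over rentals $(i,h')$ with $h'<h$, plus $\sum_iw_i^{\max\{h,T_i\}}$. Passing to period $h+1$ lowers $\Psi$ only if the product selected by the backward pass is free, and then by the positive part of its score. Renting $i$ raises $\Psi$ by $s_i(h)$ in expectation. So $E\Psi_h$ is nondecreasing under the greedy policy. Finally, $\Psi_1=\sum_iw_i^1$, and $E\Psi_{H+1}$ is the expected revenue.

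It therefore suffices to prove hardness against $\sum_iw_i^1$.

**Periods and products.** Take a 3-CNF formula. Replace the occurrences of each variable by fresh copies $x_1,\dots,x_n$, and add the *cycle clauses* $\neg x_a\vee x_{a+1}$, with indices modulo $n$. This preserves satisfiability. Each literal of each copy now occurs in exactly one cycle clause and in at most one original clause.

Create one period for each cycle clause, then one for each copy, and then one for each original clause. Let $H$ be the number of periods and $\eta=1/(32H^2)$.

Create one product $i$ for each literal. Let $S_i$ contain the period $h_i^1$ of its cycle clause, the period $h_i^2$ of its copy, and the period $h_i^3$ of its original clause if it has one. If $h_i^3$ exists, let $Y_i=h_i^3-h_i^1$ with probability $1-\eta$, and $Y_i=H$ otherwise. If it does not exist, let $Y_i=H$. A product rented in period $h_i^2$ cannot also be rented in period $h_i^1$ or $h_i^3$.

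Call period $h$ *covered* if a product $i$ with $h\in S_i$ is rented in it. An episode that covers every period yields a satisfying assignment. Declare false the literal rented in each copy's period. Each clause is then covered by a literal that was not declared false.

**Rewards.** Let $B(h)=\frac\eta4[2(H-h+1)+1]\le\eta H$ and $B=\sum_hB(h)$. If the formula is satisfiable, fix a satisfying assignment. Let $i_h$ be a true literal of clause $h$, or the false literal of copy $h$. For $0\le\zeta\le\eta/4$, define the instance $I_\zeta$ by
$$R_i(h)=B(h)-\tfrac\eta4\,1\{h\notin S_i\}+\zeta\,1\{i=i_h\},\qquad R_i(H+1)=0.$$
It is realized by Bernoulli rewards with means
$$r_{i,H-h+1}=\frac{R_i(h)-R_i(h+1)}{P(Y_i\ge H-h+1)}.$$
These lie in $[0,1]$, because the numerator lies in $[0,\eta]$ and the denominator is at least $\eta$. The instance $I_0$ can be built from the formula alone. On $I_\zeta$, every policy earns in expectation at most
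$$B+H\zeta-\tfrac\eta4\,P(\text{some period is not covered}). \tag{14}$$

**The backward pass on $I_\zeta$ with $\zeta>0$.** The weights are nonincreasing in $h$, so $s_i(h)\le R_i(h)$.

Consider first the periods of the original clauses and the copies, in decreasing order. By induction, $i_h$ has not been selected in a later period. Its score is therefore $B(h)+\zeta$, and it is the unique maximizer.

For the cycle periods, we show by backward induction that the selected product $i$ has $h\in S_i$ and score at least $B(h)-2\eta^2H$. By the induction hypothesis, the true literal $i=i_h$ can have been selected later only in period $h_i^3$, with weight at most $2\eta H$. By (3), its score falls short of $R_i(h)$ by $\eta$ times that weight. So its score is at least $B(h)-2\eta^2H$. This exceeds $B(h)-\eta/4$, which bounds the score of every product $i'$ with $h\notin S_{i'}$. The induction is complete.

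Summing the selected scores,
$$\sum_iw_i^1\ge B-2\eta^2H^2=B-\eta/16. \tag{15}$$

**The reduction.** Choose a polynomially large $K$ for which the assumed regret is at most $K\eta/32$. Let $\zeta=\eta/(32KH^2)$.

By (15), the learner's average revenue on $I_\zeta$ is at least $B-3\eta/32$. By (14) and $H\zeta\le\eta/32$, its episodes cover every period with average probability at least $1/2$.

A run observes at most $KH^2$ reward bits, and their means under $I_0$ and $I_\zeta$ differ by at most $\zeta/\eta$. The two instances are otherwise identical. So the runs can be coupled to agree with probability at least $31/32$.

Simulating the learner on $I_0$ thus finds a satisfying assignment with probability at least $15/32$ whenever one exists. The simulation takes polynomial time and its output can be checked. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix D Auxiliary Lemma

Let $\mathrm{hel}^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$.

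**Lemma D.1.**

*(a) (Chernoff bound) If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $P(n\,\mathrm{kl}(\hat p,p)>\ell)\le2e^{-\ell}$.*

*(b) If $\max\{p/q,(1-p)/(1-q)\}\le U$, then*
$$\mathrm{hel}^2(p,q)\le\mathrm{kl}(p,q)\le(2+\log U)\,\mathrm{hel}^2(p,q).$$

The first inequality in (b) is standard and needs no bound on the ratio. The second is from Birgé and Massart [1998, Lemma 5].
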